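# LOCAL SUFFICIENCY OF RESIDUALS IN HIGH-DIMENSIONAL LINEAR MODELS WITH GAUSSIAN DESIGN AND LOG-CONCAVE ERRORS

Claude

*Autonomous unpublished manuscript*

We determine the information about the error distribution in a linear model with $n$ observations, $p$ unrestricted coefficients and Gaussian design, when $p/n$ has a limit in $(0,1)$. At every log-concave error density $f$, smooth or not, the nonparametric experiment left after elimination of the coefficients is locally asymptotically normal. The empirical distribution of the residuals of one particular M-estimator is locally asymptotically sufficient. Apart from an explicit term of rank one, the information is that of $n$ observations from $g=f*N(0,\tau^2)$, where $\tau^2I(g)=p/n$ and $I$ is the Fisher information. This yields the best local power of goodness-of-fit tests and the efficiency bound for every bounded linear functional. For functionals smoothed at a Gaussian scale above the limit of $\tau$, the bound is attained without knowledge of $f$. The distribution function smoothed at a scale below this limit cannot be estimated, locally uniformly, at rate $n^{-1/2}$.

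*AMS subject classifications.* Primary 62G30; secondary 62J05, 62B15, 62G20.

*Key words and phrases.* Residuals, asymptotic sufficiency, semiparametric efficiency, deconvolution, increasing dimension.

## 1. Introduction

Mammen (1996), extending Portnoy (1986), showed that the empirical distribution of residuals in a high-dimensional linear model depends strongly on the fitting method. A likelihood fit pulls it toward the assumed error law. His expansion covers $p=o(n^{3/5})$. For least squares with an intercept and arbitrary designs, Chen and Lockhart (2001) obtained the classical limit under $p^3\log^2p/n\to0$.

If different fits give different pictures of the errors, one would like to know which fit to use. One would also like to know whether any residual distribution retains all that the data say about the errors, and how much that is. We answer these questions, locally around any log-concave error density, for Gaussian designs with $p$ proportional to $n$.

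In this regime the first-order theory is well developed. A leave-one-out residual behaves like an error plus independent normal noise [El Karoui, Bean, Bickel, Lim and Yu (2013), Donoho and Montanari (2016), Bellec and Shen (2022)]. Bean, Bickel, El Karoui and Yu (2013) found the M-estimator that minimizes the level of this noise. The estimator and the number $\tau$ used below are theirs. Advani and Ganguli (2016) related it to the Bayes estimator, and Barbier, Krzakala, Macris, Miolane and Zdeborová (2019) computed integrated log-likelihoods up to errors $o(n)$. El Karoui and Purdom (2018) proposed deconvolving the leave-one-out residuals. For the related problem of learning the law of random coefficients, see Fan, Shen, Wang and Wu (2026) on consistency and Lee and Deb (2026) on a parametric variational estimator.

Sufficiency and efficiency require log-likelihood ratios up to errors $o_P(1)$. To our knowledge no such expansion has been available for the error distribution in this regime. We obtain it for every limit of $p/n$ in $(0,1)$, including for Laplace, exponential and uniform errors.

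The proof starts from an exact formula of Kac–Rice type for the law of the residuals. Such formulas are used on the exponential scale by Maillard, Ben Arous and Biroli (2020) and Asgari, Montanari and Saeed (2025). We then compute a second moment conditionally on the residuals. This idea comes from spin glass theory [Subag (2017), Bolthausen (2019), Ding and Sun (2019)]. An inequality for log-concave laws (Lemma 2) makes it work without any smallness condition.

The main theorems are stated in Section 2. Section 3 draws the consequences for testing and estimation. Sections 4–6 contain the proofs.

## 2. The information in the residuals

Let
$$Y_i=X_i^T\theta+\varepsilon_i,\qquad i=1,\dots,n,\quad\theta\in\mathbb R^p.$$
We make three assumptions.

(A1) The $X_i$ are i.i.d. $N(0,\Sigma)$, with $\Sigma$ nonsingular, and are independent of the errors.

(A2) $\gamma=p/n\to\gamma_0\in(0,1)$.

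(A3) The errors are i.i.d. with a log-concave density $f$.

The errors need not be centered, so an intercept is part of $f$. None of our estimators or tests uses $\Sigma$.

Let $V$ be the column space of the design matrix $X$. The maximal invariant under changes of $\theta$ is $\mathcal D_n=(X,Y+V)$. Its likelihood ratio for an error density $f^*$ against $f$ is
$$L_n(f^*)=\frac{\int\prod_if^*(Y_i-X_i^T\vartheta)\,d\vartheta}{\int\prod_if(Y_i-X_i^T\vartheta)\,d\vartheta}.$$

Write $\varphi_t$ for the $N(0,t^2)$ density, $\varphi=\varphi_1$, and $I(g)=\int g'^2/g$. Let $U=\varepsilon+tZ$ with $Z$ standard normal and independent of $\varepsilon$. Put $g=f*\varphi_t$ and $\lambda=-t^2g'/g$. Then
$$u-\lambda(u)=E[\varepsilon\mid U=u],\qquad1-\lambda'(u)=t^{-2}\operatorname{Var}(\varepsilon\mid U=u),$$
and $0<\lambda'<1$ by Lemma 2 below.

The quantity $t^2I(g)=E(E[Z\mid U])^2$ tends to 1 as $t\to\infty$. It tends to 0 as $t\to0$, since $(U,Z)$ then converges in total variation to an independent pair. By the heat equation its derivative in $\log t^2$ is $E\lambda'(1-\lambda')>0$. Hence
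$$\tau^2I(f*\varphi_\tau)=p/n\tag{2.1}$$
has a unique solution. From now on $t=\tau$. The dependence on $n$ is suppressed, and a subscript 0 marks limiting values.

Define $\hat U\in\mathbb R^n$ by
$$\hat U-\lambda(\hat U)\in Y+V,\qquad X^T\lambda(\hat U)=0,\tag{2.2}$$
where functions act coordinatewise. There is at most one solution (see Section 4). If there is none, put $\hat U=0$. The numbers $\hat\varepsilon_i=\hat U_i-\lambda(\hat U_i)$ are the residuals of the M-estimator whose $\psi$-function is given by
$$\psi(u-\lambda(u))=\lambda(u).\tag{2.3}$$
In general this is not the ML-estimator. Let $\hat F_n$ be the empirical distribution function of the $\hat\varepsilon_i$.

Inner products and norms of functions of $U$ are taken in $L^2(g)$. Put
$$\ell=\lambda/\tau,\qquad q=\tau^2g''/g=\ell^2-\lambda',\qquad A=E\lambda'(1-\lambda'),\qquad B=E\ell^2(1-\lambda').$$
Both $A$ and $B$ are positive. Integration by parts gives
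$$E\ell^2=E\lambda'=\gamma,\qquad E\ell^4=3E\ell^2\lambda',\qquad2\gamma-\|q\|^2=A+B.\tag{2.4}$$
The statistics
$$T_n(k)=n^{-1/2}\sum_{i=1}^n\{k(\hat U_i)-Ek(U)\},\qquad S_1=T_n(\ell^2),\qquad S_2=T_n(\lambda')$$
are functions of $\hat F_n$. Our first result compares the entire vector $\hat U$ with an i.i.d. sample from $g$. The law of such a sample is denoted by $Q_n$.

**THEOREM 1.** *Assume (A1)–(A3). With probability tending to 1, (2.2) has a solution. The law of $\hat U$ and $Q_n$ are mutually contiguous, with likelihood ratio*
$$R_n=B\sqrt{\frac{2}{\gamma(A+B)}}\,\exp\Big\{\frac{S_1^2}{4\gamma}-\frac{S_2^2}{2(A+B)}\Big\}+o_P(1).\tag{2.5}$$
*If $k=k_n$ and $Ek^4$ is bounded, then $T_n(k)$ is asymptotically normal with mean 0 and variance*
$$\Omega(k)=\operatorname{Var}k+\frac{\langle k,q\rangle\operatorname{Cov}(k,\lambda')}{B}+\frac{\gamma(1-\gamma)+B}{4B^2}\langle k,q\rangle^2.\tag{2.6}$$
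*The process $\sqrt n\{\hat F_n(u-\lambda(u))-P(U\le u)\}$, $u\in\mathbb R$, converges weakly in the supremum norm to a centered Gaussian process.*

Let $\mathcal A_K$ be the set of Borel functions $a$ with $|a|\le K$ and $\int af=0$. Put $f_{n,a}=f(1+n^{-1/2}a)$. These alternatives need not be log-concave. With $b(u)=E[a(\varepsilon)\mid U=u]$, define
$$\mathcal I(a)=\|b\|^2+\frac{\langle b,q\rangle^2}{2\gamma-\|q\|^2},\qquad\Delta_n(a)=T_n(b)-\frac{\langle b,q\rangle}{2\gamma-\|q\|^2}S_2.\tag{2.7}$$
The next theorem is our main result.

**THEOREM 2.** *Assume (A1)–(A3) and fix $K$. For every sequence $a=a_n\in\mathcal A_K$, under $f$,*
$$\log L_n(f_{n,a})=\Delta_n(a)-\tfrac12\mathcal I(a)+o_P(1),\tag{2.8}$$
*and $\Delta_n(a)$ is asymptotically $N(0,\mathcal I(a))$. Moreover,*
$$\sup_{a\in\mathcal A_K}E\big|L_n(f_{n,a})-E[L_n(f_{n,a})\mid\hat F_n]\big|\to0.\tag{2.9}$$
*The expansion and the normal limit also hold for fixed $a\in L^2(f)$ if $f_{n,a}$ is replaced by densities $f_n^*$ with $\sqrt n(\sqrt{f_n^*}-\sqrt f)\to\frac12a\sqrt f$ in $L^2$.*

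Statement (2.9) is asymptotic sufficiency in the sense of Le Cam. Suppose that only $\hat F_n$ is kept, and that $\mathcal D_n$ is redrawn from its conditional law under $f$. The result has the correct law up to $o(1)$ in total variation, uniformly over the infinite-dimensional set $\mathcal A_K$.

## 3. Discussion of the expansion

An i.i.d. sample from $f_{n,a}*\varphi_\tau$ has information $\|b\|^2$. Thus the price of $p$ unknown coefficients is Gaussian measurement error of standard deviation $\tau$, with a gain in the single direction $q$.

For standard normal $f$ we have $\tau^2=\gamma/(1-\gamma)$. The normalized Hermite polynomial of degree $j$ then has information $(1-\gamma)^j$ for $j\ne2$. For $j=2$ the information is $1-\gamma$, in agreement with the $n-p$ degrees of freedom for the variance.

We first consider goodness-of-fit tests. Let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function.

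**COROLLARY 1.** *Assume (A1)–(A3), and fix $a\in\mathcal A_K$ with $\int a^2f>0$. If tests of $f$ based on $(X,Y)$ have asymptotic level $\alpha$ uniformly in $\theta$, then*
$$\limsup_n\inf_\theta P_{\theta,f_{n,a}}(\text{reject})\le\Phi\big(\mathcal I_0(a)^{1/2}-z_\alpha\big).$$
*The test that rejects when $\Delta_n(a)>z_\alpha\mathcal I(a)^{1/2}$ attains this bound.*

Next let $\Psi(f)=\int hf$ with $h$ bounded. If $h=k*\varphi_{\tau_0}$ almost everywhere on the support of $f$, for some $k\in L^2(g_0)$, put
$$\mathcal V(h)=\operatorname{Var}k(U_0)-\frac{\langle k,q_0\rangle^2}{2\gamma_0}.\tag{3.1}$$
Otherwise put $\mathcal V(h)=\infty$. This will be the efficiency bound.

To attain it, suppose that $h=k_**\varphi_\sigma$ with $k_*$ bounded. For $t<\sigma$ let $k_t=k_**\varphi_{(\sigma^2-t^2)^{1/2}}$. The following estimator does not use $f$.

First, set aside $\lfloor\sqrt n\rfloor$ observations. Predict them by least squares from the other $N$ observations. Choose a log-concave density $\tilde f$ that minimizes, up to $1/n$, the Kolmogorov distance between the empirical law of the prediction errors and $\tilde f*\varphi_t$, where $t^2=p(N-p)^{-1}\int x^2\tilde f$.

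Second, construct $\tilde\psi$ from $\tilde f$ and $p/N$ by (2.1) and (2.3). Let $\tilde\varepsilon_i$ be the residuals of this M-estimator in the $N$ observations. Define $\hat c>0$, $\hat t$ and $\hat\Psi$ by
$$\sum_i\frac{\hat c\tilde\psi'(\tilde\varepsilon_i)}{1+\hat c\tilde\psi'(\tilde\varepsilon_i)}=p,\qquad\hat t^2=\frac{\hat c^2}p\sum_i\tilde\psi(\tilde\varepsilon_i)^2,\qquad\hat\Psi=\frac1N\sum_ik_{\hat t}\big(\tilde\varepsilon_i+\hat c\tilde\psi(\tilde\varepsilon_i)\big).\tag{3.2}$$
Put $\hat\Psi=0$ if the M-estimator does not exist or $\hat t\ge\sigma$. The first two equations are empirical versions of those of El Karoui, Bean, Bickel, Lim and Yu (2013) and Donoho and Montanari (2016).

**THEOREM 3.** *Assume (A1)–(A3).*

(i) *Let $h$ be bounded, and let $\rho\ge0$ be bounded, continuous and nondecreasing. All estimators $\Psi_n$ based on $(X,Y)$ satisfy*
$$\lim_{K\to\infty}\liminf_n\sup_{\theta,\ a\in\mathcal A_K}E_{\theta,f_{n,a}}\,\rho\big(\sqrt n\,|\Psi_n-\Psi(f_{n,a})|\big)\ge E\rho\big(\mathcal V(h)^{1/2}|Z|\big).$$
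*For $\mathcal V(h)=\infty$ the right-hand side is $\sup\rho$.*

(ii) *Let $h=k_**\varphi_\sigma$ with $k_*$ bounded and $\sigma>\tau_0$. Under $(\theta,f_{n,a})$, the law of $\sqrt n\{\hat\Psi-\Psi(f_{n,a})\}$ converges to $N(0,\mathcal V(h))$, uniformly in $\theta$ and $a\in\mathcal A_K$.*

So $\tau_0$ is the exact resolution at which the error distribution can be seen with parametric accuracy.

**COROLLARY 2.** *Assume (A1)–(A3), and let $\Psi(f)=P(\varepsilon+\sigma Z\le x)$ with $x$ and $\sigma>0$ fixed. If $\gamma_0<\sigma^2I(f*\varphi_\sigma)$, then $\hat\Psi$ is $\sqrt n$-consistent and efficient. If $\gamma_0>\sigma^2I(f*\varphi_\sigma)$, then $\mathcal V(h)=\infty$. In that case no estimator is $\sqrt n$-consistent uniformly in $\theta$ and over $\{f(1+a):a\in\mathcal A_\delta\}$, for any $0<\delta<1$.*

We make no claim at the boundary $\sigma=\tau_0$. Non-Gaussian designs, and expansions around densities that are not log-concave, are also outside the scope of our proofs.

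## 4. Proof of Theorem 1

We derive an exact formula for $R_n$ and bound it from below by a local calculation. The lower bound turns out to have total mass 1, so it must be sharp.

Divide the data by $\tau$, so that $U=\varepsilon+Z$ and $\lambda=\ell$. For use in Section 6 we allow a slightly mismatched fit.

(B) The error densities $f=f_n$ are log-concave and converge weakly to a log-concave density $f_0$. Put $g=f*\varphi$ and $g_0=f_0*\varphi$. The functions $\ell=\ell_n$ used in (2.2) are continuously differentiable, with $0<\ell'<1$ and $E\ell^2=E\ell'=p/n$. Moreover $\ell$ and $\ell'$ converge locally uniformly to $-g_0'/g_0$ and its derivative.

Weakly convergent log-concave densities converge in $L^1$ and obey a common bound $Ce^{-c|x|}$ [see Cule and Samworth (2010)]. Hence (B) holds in the setting of Theorem 1, where in addition $\ell=-g'/g$.

Let $a=a_n$ be centered and uniformly bounded. Passing to subsequences, we assume that $Ea^2$, $\|b\|^2$ and $\beta=\langle b,g''/g\rangle$ converge. In asymptotic formulas, constants stand for their limits. Put
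$$\eta=n^{-1/2}\sum_i\{a(\varepsilon_i)-b(\hat U_i)\}.$$

**PROPOSITION 1.** *Under (A1), (A2) and (B), the assertions of Theorem 1 up to (2.6) hold. The Lévy distance between the conditional law of $\eta$ given $\hat U$ and*
$$N\Big(-\frac{\beta S_2}{A+B},\ Ea^2-\mathcal I(a)\Big)\tag{4.1}$$
*tends to 0 in probability.*

The last assertion of Theorem 1 follows from this, because contiguity transfers asymptotic equicontinuity from the i.i.d. empirical process.

*Step 1. An exact formula.* Put $m=n-p$, $r=m-1$ and $o_j=2\pi^{j/2}/\Gamma(j/2)$. Let $W$ be a uniformly distributed $j$-dimensional subspace of $\mathbb R^d$. Polar coordinates give
$$E\int_WH(x,W)\,dx=\frac{o_j}{o_d}\int_{\mathbb R^d}|x|^{j-d}E[H(x,W)\mid x\in W]\,dx,\tag{4.2}$$
where the conditional law is uniform on the subspaces containing $x$. By (A1), $V$ is uniformly distributed.

For $u\in\mathbb R^n$ write $\ell_i=\ell(u_i)$, $\ell_i'=\ell'(u_i)$, $w=(\ell_i)$, $e=u-w$ and $D=\operatorname{diag}(\ell_i'/(1-\ell_i'))$. Two solutions of (2.2) satisfy $(e-\bar e)^T(w-\bar w)=0$. Since $e_i$ and $\ell_i$ increase strictly with $u_i$, the solutions coincide.

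For fixed $V$, the map from $w\in V^\perp\cap\ell(\mathbb R)^n$ to the projection of $e$ on $V^\perp$ is therefore injective. Its Jacobian is $\det(D^{-1}|_{V^\perp})=\det(D|_V)/\det D$, where $D|_V$ denotes the compression to $V$. We change variables from the projection of $\varepsilon$ to $w$, apply (4.2) to $V^\perp$, and change from $w$ to $u$. On the event that $\hat U$ exists, the joint law of $\hat U$, $V$ and $x=\varepsilon-\hat\varepsilon\in V$ is then
$$\frac{o_m}{o_n}|w|^{-p}J(V)\prod_if(e_i+x_i)\,du\,\mu_u(dV)\,dx,\qquad J(V)=\det(D|_V)\prod_i(1-\ell_i').$$
Here $\mu_u$ is the uniform law on the $p$-dimensional subspaces of $w^\perp$. We write $E_V$ for its expectation.

Let $\nu_{u_i}(x_i)=f(e_i+x_i)\varphi(x_i-\ell_i)/g(u_i)$. This is the conditional density of $\ell(U)-Z$ given $U=u_i$. Put $\nu(x)=\prod\nu_{u_i}(x_i)$. Since $x\perp w$, the joint law equals
$$Q_n(du)\,c(u)J(V)\,\mu_u(dV)\,e^{|x|^2/2}\nu(x)\,dx,\qquad c(u)=\frac{o_m}{o_n}(2\pi)^{n/2}|w|^{-p}e^{|w|^2/2}.\tag{4.3}$$
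Its integral over $V$ and $x$ is $R_n(u)Q_n(du)$. In particular $\int R_n\,dQ_n\le1$.

*Step 2. A local limit theorem.* Regard $S_1,S_2$ as functions of $u$, and $\eta$ as a function of $(u,x)$. Put
$$\xi=n^{-1/2}(|x|^2-m),\qquad\zeta=n^{-1/2}w^Tx.$$
Call a deterministic sequence $u=u^{(n)}$ *typical* if it has the following properties.

- $S_1$, $S_2$ and $n^{-1}\sum u_i^6$ are bounded, and the empirical law of the $u_i$ tends to $g_0$.
- The $\nu$-means of $\xi+S_2$ and $\zeta$ tend to 0.
- The $\nu$-covariance matrix of $(\xi,\zeta,\eta)$ differs from its $Q_n$-expectation by $o(1)$.

These properties hold in $Q_n$-probability. For the second, note that the two means are normalized sums of i.i.d. variables. The summands are centered, because $E\ell(\ell-Z)=0$ and $E(\ell-Z)^2+E\ell'=1$. They vanish if $\ell=-g'/g$, and tend to 0 in $L^2$ under (B). Thus convergence in $Q_n$-probability may be proved along typical sequences.

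Let $M_n$ be the measure $\nu(x)\,dx$ on $w^\perp$. Put $\omega=2(1-\gamma)$ and $\kappa=A(A+B)/B$.

**LEMMA 1.** *For typical $u$, the mass of $M_n$ tends to $\{\gamma/(2\pi B)\}^{1/2}$. Under the normalized measure, $n^{-1}\sum\ell_i'x_i^2\to A$ in probability, and $(\xi+S_2,\eta)$ tends to a centered normal law with covariance*
$$\begin{pmatrix}\omega-\kappa&\beta A/B\\ \beta A/B&Ea^2-\|b\|^2-\beta^2/B\end{pmatrix}.\tag{4.4}$$
*If $\ell=-g'/g$ and $x,y$ are independent draws, then $n^{-1/2}x^Ty$ is asymptotically $N(0,1-\gamma-A)$ and asymptotically independent of the two pairs $(\xi+S_2,\eta)$.*

PROOF. Under $\nu$ itself, Lyapunov's theorem gives joint normal limits. To compute them, write $\mathcal C(\cdot,\cdot)=E\operatorname{Cov}(\cdot,\cdot\mid U)$ in the limiting model. We have $E[Z\mid U]=\ell$ and $E[Z^2-1\mid U]=q$. Gaussian integration by parts and (2.4) give
$$\mathcal C(Z\ell,Z\ell)=B,\qquad\mathcal C(Z^2,Z\ell)=A+B,\qquad\mathcal C(Z^2,Z^2)=\omega+A+B,$$
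$$\mathcal C(a,Z^2)=\mathcal C(a,Z\ell)=-\beta.$$
The summands of $\zeta$ and $\xi$ come from $\ell^2-Z\ell$ and $Z^2-2Z\ell+\ell^2$. So $\zeta$ has limiting variance $B$, and conditioning the normal limit on $\zeta=0$ gives (4.4). If $\ell=-g'/g$, then $x_iy_i$ is uncorrelated with functions of $x$ alone or of $y$ alone. Its average variance tends to $E(1-\ell')^2=1-\gamma-A$.

It remains to justify the conditioning. Take $d=1$ or 2 draws, with $\zeta\in\mathbb R^d$. Let $\Theta$ be a fixed linear combination of the statistics in the lemma. Fourier inversion gives
$$\int e^{\mathrm i\Theta}\,dM_n^{\otimes d}=\frac{(|w|^2/n)^{d/2}}{(2\pi)^d}\int_{\mathbb R^d}E_\nu e^{\mathrm i\Theta+\mathrm it^T\zeta}\,dt.$$
The function being inverted is a convolution of bounded integrable functions, and so is continuous.

A positive fraction of the $u_i$ lie in a fixed compact interval on which $|\ell|$ is bounded away from 0. Call these indices *good*. Their densities $\nu_{u_i}$ are uniformly bounded and have uniformly bounded moments. The integrand is a product over $i$ of factors of modulus at most 1. By Taylor expansion, a good factor is at most $e^{-c|t|^2/n}$ for $C\le|t|\le\delta\sqrt n$. For $|t|\ge\delta\sqrt n$ it is at most $1-c$. By Plancherel's identity its square has integral $O(n^{d/2})$. Hence the region $|t|\ge\delta\sqrt n$ is negligible, and dominated convergence applies to the rest. □

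*Step 3. The determinant.* Let $\tilde D=D|_{w^\perp}$ have eigenvalues $d_j$. Let $\hat x_j$ be the coordinates of $x/|x|$ in its eigenbasis. By the Cauchy–Binet formula,
$$\det(D|_V)=\sum_{|\mathcal S|=p}\pi_{\mathcal S}(V)\prod_{j\in\mathcal S}d_j,$$
where the $\pi_{\mathcal S}$ are the squared coordinates of the unit $p$-vector of $V$. By symmetry $E_V\pi_{\mathcal S}=1/\binom{n-1}p$. Given $x\in V$, this $p$-vector is isotropic in the space of $p$-vectors divisible by $x$. The conditional mean of $\pi_{\mathcal S}$ is therefore $\sum_{j\in\mathcal S}\hat x_j^2/\binom{n-2}{p-1}$.

Now let $\mathcal S$ be random, containing each $j$ independently with probability $d_j/(1+d_j)$. Put
$$B_n=\det(I+\tilde D)\prod_i(1-\ell_i')=|w|^{-2}\sum_i(1-\ell_i')\ell_i^2\to B/\gamma.$$
Then
$$E_VJ=\frac{B_nP(|\mathcal S|=p)}{\binom{n-1}p},\qquad E_V[J\mid x\in V]=\frac{B_n\sum_j\hat x_j^2P(j\in\mathcal S,|\mathcal S|=p)}{\binom{n-2}{p-1}}.\tag{4.5}$$

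By interlacing, $|\mathcal S|$ has mean $p+\sqrt nS_2+O(1)$ and variance $nA+o(n)$. The local limit theorem for sums of independent indicators [see Pitman (1997)] gives, uniformly in $j$,
$$P(|\mathcal S|=p\mid j\in\mathcal S)\sim P(|\mathcal S|=p)\sim(2\pi nA)^{-1/2}e^{-S_2^2/(2A)}.\tag{4.6}$$
The inverse of a compression is at most the compression of the inverse. Hence
$$\sum_j\hat x_j^2P(j\in\mathcal S)=1-\frac{x^T(I+\tilde D)^{-1}x}{|x|^2}\ge\frac{\sum_i\ell_i'x_i^2}{|x|^2}.\tag{4.7}$$

*Step 4. A lower bound for $R_n$.* Apply (4.2) to $V\subset w^\perp$ in (4.3). The joint density of $(\hat U,x)$ with respect to $Q_n(du)M_n(dx)$ is
$$c(u)\frac{o_p}{o_{n-1}}|x|^{-r}e^{|x|^2/2}E_V[J\mid x\in V].\tag{4.8}$$
For bounded $S_1$ and $\xi$,
$$|w|^{-p}e^{|w|^2/2}\sim(\mathrm e/p)^{p/2}e^{S_1^2/(4\gamma)},\qquad|x|^{-r}e^{|x|^2/2}\sim(\mathrm e/r)^{r/2}e^{\xi^2/(2\omega)}.$$
Stirling's formula gives $o_j\sim(2\pi\mathrm e/j)^{j/2}(j/\pi)^{1/2}$, and then
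$$\frac{o_mo_p}{o_no_{n-1}}\,\frac{(2\pi)^{n/2}(\mathrm e/p)^{p/2}(\mathrm e/r)^{r/2}}{\binom{n-2}{p-1}}\sim2\pi\sqrt{n(1-\gamma)}.\tag{4.9}$$
By (4.5)–(4.7) and Lemma 1, (4.8) is at least
$$\frac B\gamma\sqrt{\frac{2\pi A}{1-\gamma}}\exp\Big\{\frac{S_1^2}{4\gamma}-\frac{S_2^2}{2A}+\frac{\xi^2}{2\omega}\Big\},$$
up to a factor that tends to 1 in $M_n$-measure.

Under the normal law (4.4), $e^{\xi^2/(2\omega)}$ has mean $(\omega/\kappa)^{1/2}e^{S_2^2/(2\kappa)}$. Tilting by this function turns the law of $\eta$ into (4.1). Also $1/A-1/\kappa=1/(A+B)$. Let $R^*$ be the leading term in (2.5), and let $\mathcal N$ denote expectation under (4.1). Fatou's lemma now gives, for continuous $0\le H\le1$,
$$R_n(u)E[H(\eta)\mid\hat U=u]\ge R^*(u)\,\mathcal N(H)-o_{Q_n}(1).\tag{4.10}$$

*Step 5. The lower bound has mass 1.* Put $c_0=\gamma(1-\gamma)-B$. By (2.4), the limiting covariance of $(S_1,S_2)$ under $Q_n$ is
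$$C_S=\begin{pmatrix}c_0+2\gamma-2B&c_0\\c_0&c_0+B-A\end{pmatrix}.$$
With $C_1=\operatorname{diag}(-2\gamma,A+B)$ we get
$$C_S+C_1=\begin{pmatrix}c_0-2B&c_0\\c_0&c_0+2B\end{pmatrix},\qquad\det(I+C_SC_1^{-1})=\frac{2B^2}{\gamma(A+B)}.$$
The limit in law of $R^*$ has finite mean, by (4.10) with $H=1$. The formula for Gaussian integrals shows that this mean is exactly 1.

Since $\int R_n\,dQ_n\le1$, it follows that $R_n-R^*\to0$ in $Q_n$-probability, that $R_n$ is uniformly integrable, and that $\int R_n\,dQ_n\to1$. As $R^*>0$, this proves existence, mutual contiguity and (2.5). Applying (4.10) to $H$ and to $1-H$ proves the assertion on $\eta$.

Finally, $(T_n(k),S_1,S_2)$ is asymptotically normal under $Q_n$. Tilting by $R^*$ leaves it centered normal. The variance of the first coordinate becomes $\operatorname{Var}k-c_k^T(C_S+C_1)^{-1}c_k$, where $c_k=(\operatorname{Cov}(k,\ell^2),\operatorname{Cov}(k,\ell'))^T$. This equals (2.6). □

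We record a consequence. For any $b$ put $b^\sharp=b-\langle b,q\rangle\ell'/(A+B)$. Substituting $\langle\ell',q\rangle=A-B$ and $\operatorname{Var}\ell'=c_0+B-A$ into (2.6) gives
$$\Omega(b^\sharp)=\operatorname{Var}b+\langle b,q\rangle^2/(A+B).\tag{4.11}$$
In particular $\Delta_n(a)=T_n(b^\sharp)$ is asymptotically $N(0,\mathcal I(a))$.

## 5. Proof of Theorem 2

Now $\ell=-g'/g$, so $\nu_{u_i}$ has mean 0 and variance $1-\ell_i'$. We show that the conditional law (4.1) persists when $V$ is revealed as well. The key is the following comparison with a Wishart law. It applies to every $\nu_u$, since $\log f$ cannot be affine on the whole line.

**LEMMA 2.** *Let $\nu$ be a density on $\mathbb R$ with mean 0 and variance $v$. Suppose that $\nu/\varphi$ is log-concave and not constant. Then $v<1$. Let $z\in\mathbb R^2$ have independent coordinates with density $\nu$, and let $\Lambda\ne0$ be symmetric with $I+\Lambda$ positive definite. Then*
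$$E\exp(-z^T\Lambda z/2)<\det(I+\Lambda)^{-v/2}.$$

PROOF. On the interior of the support let $s(x)=\nu(x)^{-1}\int_x^\infty y\nu(y)\,dy>0$ be the Stein kernel. It satisfies $Es=v$ and $E[xT(x)]=E[sT']$ for increasing, continuously differentiable $T\in L^2(\nu)$.

We have $s\le1$ [cf. Saumard (2019)]. Indeed, if $\nu/\varphi$ is nonincreasing to the right of $x$, integration by parts gives $\int_x^\infty y\nu\le\nu(x)$. Otherwise $\nu/\varphi$ is nondecreasing to the left of $x$, and the same argument applies to $-\int_{-\infty}^xy\nu$. Moreover $s\equiv1$ would force $\nu=\varphi$. So $v<1$.

We claim that, for $\alpha>-1$ and real $t$,
$$\log Ee^{-\alpha x^2/2+tx}\le\frac{t^2}{2(1+\alpha)}-\frac v2\log(1+\alpha),\tag{5.1}$$
with strict inequality unless $\alpha=t=0$. Let $\mu$ be the tilted density, with mean $m_1$ and variance $v_1$. Let $T$ be the increasing map that carries $\nu$ to $\mu$, so that $\nu=\mu(T)T'$. Put $W=-\log\nu$ and $\phi(y)=y-1-\log y$.

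We use the transport argument of Talagrand (1996) and Cordero-Erausquin (2002). From $W(T)-W(x)\ge W'(x)(T-x)+(T-x)^2/2$ and integration by parts,
$$\mathrm{KL}(\mu\|\nu)=E[W(T)-W(x)-\log T']\ge\tfrac12E(T-x)^2+E\phi(T').$$
The boundary term $\nu(x)(T(x)-x)$ vanishes at a finite endpoint. At an infinite endpoint it vanishes along a sequence, because it is integrable.

Let $c=E[xT]/v$, so that $0<c\le(v_1/v)^{1/2}$. By $s\le1$ and Jensen's inequality, $E\phi(T')\ge E[s\phi(T')]\ge v\phi(c)$. Hence
$$\mathrm{KL}(\mu\|\nu)\ge\tfrac12(v_1+m_1^2-v)-v\log c\ge\tfrac12(v_1+m_1^2-v)-\tfrac v2\log(v_1/v).$$
The left-hand side of (5.1) equals $-\alpha(v_1+m_1^2)/2+tm_1-\mathrm{KL}(\mu\|\nu)$. Maximizing the resulting bound over $m_1$ and $v_1$ proves (5.1).

Equality forces $T'$ to be constant, and then $T'=1$ because $s\not\equiv1$. It also forces $v_1=v/(1+\alpha)$ and $m_1=t/(1+\alpha)$. So $\alpha=0$ and $\nu(x-t)\propto e^{tx}\nu(x)$. If $t\ne0$, then $\log(\nu/\varphi)$ is affine, and hence constant because $\nu$ is centered. This is excluded.

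The lemma follows by applying (5.1) to the second coordinate of $z$ and then to the first. □

*Step 1. Reduction to a second moment.* Fix $t$. Let $\chi=\chi(u)$ be the characteristic function of (4.1) at $t$, and put $H(x)=e^{\mathrm it\eta}-\chi$. We shall prove
$$E[H\mid\mathcal D_n]=o_P(1).\tag{5.2}$$

Given $\mathcal D_n$, the vector $x$ has density proportional to $e^{|x|^2/2}\nu(x)$ on $V$. Put $Z_H=\int_VHe^{|x|^2/2}\nu\,dx$. By (4.3),
$$E\big|E[H\mid\mathcal D_n]\big|=\int c(u)E_V[J|Z_H|]\,dQ_n+o(1).$$
The integrand is at most $2R_n$, which is uniformly integrable. So it suffices to show, for typical $u$, that
$$c(u)^2\,E_VJ^2\;E_V|Z_H|^2\to0.\tag{5.3}$$

First, $E_VJ^2\le C(E_VJ)^2$. To see this, let $V$ be spanned by a standard Gaussian $(n-1)\times p$ matrix $\Xi$. Then $\det(\Xi^T\tilde D\Xi)$ is the product of the independent variables $\det(D|_V)$ and $\det(\Xi^T\Xi)$. For row sets of size $p$ with $|\mathcal S\setminus\mathcal S'|=j$, Gram–Schmidt orthogonalization, starting with the common rows, gives
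$$E[\det(\Xi_{\mathcal S})^2\det(\Xi_{\mathcal S'})^2]=(j!)^2\prod_{i=j+1}^pi(i+2)=(p!)^2\frac{(p+1)(p+2)}{(j+1)(j+2)}.$$
Thus $E_VJ^2/(E_VJ)^2$ is at most the mean of the last fraction, for two independent copies of the random set in (4.5), each conditioned to have size $p$. By Hoeffding's inequality and (4.6), $j\ge nA/2$ outside an event of exponentially small probability. The mean is therefore bounded.

Second, let $G$ be the Gram matrix of $x,y$, and put
$$\mathcal W=\exp(\operatorname{tr}G/2-r)\det(G/r)^{-r/2}.$$
Applying (4.2) twice gives
$$E_V|Z_H|^2=\frac{o_po_{p-1}}{o_{n-1}o_{n-2}}(\mathrm e/r)^r\int H(x)\overline{H(y)}\,\mathcal W\,dM_n^{\otimes2}.$$
The ratios $o_{p-1}/o_{n-2}$ and $o_p/o_{n-1}$ are of the same order. By (4.5), (4.6) and (4.9), claim (5.3) reduces to
$$\int H(x)\overline{H(y)}\,\mathcal W\,dM_n^{\otimes2}\to0.\tag{5.4}$$

Put $z=(\xi(x)+S_2,\ \xi(y)+S_2,\ (2/n)^{1/2}x^Ty)$. For bounded $z$,
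$$\log\mathcal W=\{\xi(x)^2+\xi(y)^2+z_3^2\}/(2\omega)+o(1).$$
By Lemma 1, the part of (5.4) with $\max|z_j|\le t_0$ factorizes asymptotically into three normal integrals. The limiting variances of the $z_j$ are $\omega-\kappa$, $\omega-\kappa$ and $\omega-2A$. All are less than $\omega$, so the integrals converge as $t_0\to\infty$. The first two converge to 0, by the choice of $\chi$. It remains to prove
$$\lim_{t_0\to\infty}\limsup_n\int_{|z|>t_0}\mathcal W\,dM_n^{\otimes2}=0.\tag{5.5}$$

*Step 2. Proof of (5.5).* We use tilts $e^\Theta$, where $\Theta$ is a sum of quadratic polynomials in the pairs $(x_i,y_i)$. In each case the tilted version of $\nu\otimes\nu$ is log-concave, and the covariance matrices of its good coordinates are bounded below. The vector $(\zeta(x),\zeta(y))$ then has a log-concave density with covariance bounded below, and hence a bounded density. Therefore
$$\int e^\Theta\,dM_n^{\otimes2}\le C\,E_{\nu\otimes\nu}e^\Theta.\tag{5.6}$$

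*Step 2a. The region $t_0<|z|\le\delta\sqrt n$.* Fix a unit vector $d\in\mathbb R^3$. Subtract from $d^Tz$ its limiting regression on $\zeta(x)$ and $\zeta(y)$. This does not change it on the support of $M_n^{\otimes2}$. Under $\nu\otimes\nu$ the result is $n^{-1/2}\sum P_i$, with independent centered quadratic polynomials $P_i$. Its limiting variance is at most $\omega-\min(\kappa,2A)$.

For small $h\ge0$, the law of $(x_i,y_i)$ tilted by $e^{hP_i}$ is strongly log-concave with parameter $1/2$. Its mean is $O(1+|\ell_i|)$, as one sees by differentiating in $h$. So the third cumulant of $P_i$ under this law is $O(1+|\ell_i|^3)$, and
$$\sum_i\log Ee^{hP_i}\le\tfrac12nh^2\{\omega-\min(\kappa,2A)+Ch+o(1)\}.$$
Apply (5.6) and Markov's inequality for all $d$ in a fine finite net. This gives $\omega_1<\omega$ and $\delta_1>0$ such that
$$M_n^{\otimes2}(|z|\ge s)\le Ce^{-s^2/(2\omega_1)},\qquad0\le s\le\delta_1\sqrt n.$$
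For $|z|\le\delta\sqrt n$ we have $\log\mathcal W\le\{1+C\delta+o(1)\}(|z|+C)^2/(2\omega)$. For small fixed $\delta$, the contribution of this region therefore tends to 0 as $t_0\to\infty$.

*Step 2b. Compact sets of positive definite matrices $G/r$ not containing $I$.* Fix such a matrix $G_0$ and let $\Lambda=G_0^{-1}-I$. For $\nu_u$, the difference of the logarithms of the two sides in Lemma 2 is positive. It converges locally uniformly in $u$ to a positive continuous function. Since $\sum(1-\ell_i')=r+O(\sqrt n)$, there is $c>0$ with
$$E_{\nu\otimes\nu}e^{-\operatorname{tr}(\Lambda G)/2}\le\det(I+\Lambda)^{-r/2}e^{-cn}$$
for large $n$. For $G/r$ in a small neighborhood of $G_0$,
$$\mathcal W\le e^{cn/2}\det(I+\Lambda)^{r/2}e^{-\operatorname{tr}(\Lambda G)/2},$$
because at $G/r=G_0$ equality holds without the factor $e^{cn/2}$. By (5.6) this neighborhood contributes $O(e^{-cn/2})$. A finite covering completes the step.

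*Step 2c. Large or nearly singular $G$.* Put $F(x)=\prod f(e_i+x_i)$. Let $y_\perp$ be the component of $y$ orthogonal to $x$. Since $-\log g(u_i)\le C(1+u_i^2)$,
$$\mathcal W\,\nu(x)\nu(y)\le C^nF(x)F(y)\,(|x||y_\perp|/n)^{-r}.$$
The function $F$, its integral over any line, and its integral over $w^\perp$ are all at most $C^n$. For the first two, use $f(x)\le Ce^{-c|x|}$. The third is a value of a log-concave density with the same variance as $f$.

For $0<\alpha\le1$ and fixed $x$, polar coordinates for $y_\perp\in\mathbb R^{n-2}$ now give
$$\int_{|y_\perp|/\sqrt n\notin(\alpha,1/\alpha)}F(y)(|y_\perp|/\sqrt n)^{-r}\,dy\le C^n(\alpha^{p-1}+\alpha^r).$$
The same bound holds for the integral over $x$, with $|x|$ in place of $|y_\perp|$. Taking $\alpha=1$ bounds the unrestricted integrals by $C^n$. The original integral is symmetric in $x$ and $y$. So, for small fixed $\alpha$, the set where one of $|x|,|y|,|y_\perp|$ lies outside $[\alpha\sqrt n,\sqrt n/\alpha]$ contributes $o(1)$.

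On the complement, $G/r$ stays in a compact set of positive definite matrices, which is covered by Steps 2a and 2b. This proves (5.5), and hence (5.2).

*Step 3. The likelihood ratio.* Put $\bar a_n=n^{-1/2}\sum a(\varepsilon_i)=T_n(b)+\eta$. By (5.2), its conditional law given $\mathcal D_n$ is asymptotically $N(\Delta_n(a),Ea^2-\mathcal I(a))$. Moreover,
$$L_n(f_{n,a})=E\Big[\prod_i\{1+n^{-1/2}a(\varepsilon_i)\}\Bigm|\mathcal D_n\Big].$$
The product equals $\exp(\bar a_n-Ea^2/2)+o_P(1)$, and both it and this exponential are bounded in $L^2$. Taking conditional expectations gives (2.8).

The variables $L_n(f_{n,a})$ are uniformly integrable, and $\Delta_n(a)$ is a function of $\hat F_n$. Hence $L_n(f_{n,a})$ can be approximated in $L^1$ by functions of $\hat F_n$. Since the sequence $a_n$ was arbitrary, (2.9) follows.

For the last assertion, approximate $a$ in $L^2(f)$ by a bounded centered $a'$. The product laws under $f_n^*$ and $f_{n,a'}$ have limiting total variation distance at most $C\|a-a'\|_{L^2(f)}$. The same then holds for the laws of $\mathcal D_n$. Under $Q_n$, the standard deviation of $\Delta_n(a-a')$ obeys a bound of the same form. Uniform integrability of $R_n$ allows us to let $a'\to a$. □

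## 6. Proofs of Theorem 3 and the corollaries

*Step 1. Removing $\theta$.* The data $(X,Y)$ are a function of $\mathcal D_n$ and the least squares estimator $\hat\theta=\theta+(X^TX)^{-1}X^T\varepsilon$. Fix $n$ and give $\theta$ the prior $N(0,s^2I)$. As $s\to\infty$, the total variation distance between the laws of $(\mathcal D_n,\hat\theta)$ and $(\mathcal D_n,\theta)$ tends to 0, for each error density.

For finitely many error densities, the prior-averaged bounded risks of any procedure can thus be matched arbitrarily closely by a randomized procedure based on $\mathcal D_n$. Corollary 1 now follows from (2.8), the Neyman–Pearson lemma and Le Cam's third lemma.

*Step 2. Proof of Theorem 3(i).* By (2.8), the submodel $t\mapsto f_{n,ta}$ is locally asymptotically normal with information $\mathcal I_0(a)$. The local asymptotic minimax theorem [van der Vaart and Wellner (1996), Theorem 3.11.5] gives the stated bound with variance $(\int haf)^2/\mathcal I_0(a)$. We show that the supremum of this ratio over bounded centered $a$ is $\mathcal V(h)$. We drop the subscript 0.

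For $k\in L^2(g)$ the function $k*\varphi_\tau$ is entire. This follows from the Cauchy–Schwarz inequality and $g(u)\ge c\varphi_\tau(|u|+C)$. Also
$$\langle k,b\rangle=\int(k*\varphi_\tau)\,af.\tag{6.1}$$
If $k$ is orthogonal to every $b$, then $k*\varphi_\tau$ is constant on the support of $f$, and hence everywhere. Uniqueness of Laplace transforms makes $k$ constant. So the functions $b$ are dense in the centered part of $L^2(g)$, and $k$ in (3.1) is unique.

The forms $\mathcal I(a)$ and $\|b\|^2$ are equivalent. By the Riesz theorem and (6.1), the supremum is finite exactly when $h=k*\varphi_\tau$ almost everywhere on the support of $f$, for some $k\in L^2(g)$. Its value is then (3.1), because
$$\Big(I+\frac{q\otimes q}{2\gamma-\|q\|^2}\Big)^{-1}=I-\frac{q\otimes q}{2\gamma}.$$

*Step 3. The pilot estimator.* We work under $f$. Given the main sample, the prediction errors are i.i.d. with density $f*\varphi_s$, where $s^2=(\hat\theta-\theta)^T\Sigma(\hat\theta-\theta)$. By rotation invariance, $s^2$ has the law of $|\varepsilon|^2\,\mathrm{Beta}(p/2,(N-p)/2)/\chi^2_{N-p+1}$, with independent factors. Hence
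$$s^2=p(N-p)^{-1}E\varepsilon_1^2+O_P(n^{-1/2}).$$
Replacing $s^2$ by its leading term changes the conditional law of the $\lfloor\sqrt n\rfloor$ prediction errors by $O_P(n^{-1/4})$ in total variation. So we may treat $\tilde f$ as independent of the main sample.

The fitted convolution is weakly consistent. It is log-concave, so its second moment is consistent too, and therefore so is its noise level. Dividing characteristic functions shows that $\tilde f\to f$ weakly in probability. By conditioning, it suffices to consider a deterministic sequence $\tilde f\to f$.

*Step 4. Calibration.* For $c>0$ define $\lambda_c$ by $\lambda_c(e+c\tilde\psi(e))=c\tilde\psi(e)$. By (2.3), it is defined on all of $\mathbb R$, and $0<\lambda_c'<1$. Consider the map
$$(c,t^2)\mapsto\big(E\lambda_c'(\varepsilon+tZ)-p/N,\ E\lambda_c(\varepsilon+tZ)^2-t^2p/N\big).\tag{6.2}$$
Near $(1,\tau_0^2)$ it converges uniformly to the corresponding map built from $f$ and $\gamma_0$. The limiting map vanishes at that point.

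Choose units with $\tau_0=1$. For the limiting map, $\partial_c\lambda_c=\ell(1-\ell')$ at $c=1$. The heat equation gives $\partial_{t^2}Ek(\varepsilon+tZ)=\langle k,q\rangle/2$ at $t=1$. The Jacobian matrix is therefore
$$\begin{pmatrix}B&(A-B)/2\\2B&-B\end{pmatrix},$$
with determinant $-AB\ne0$. By Brouwer's theorem, (6.2) has zeros $(c_n,t_n^2)\to(1,\tau_0^2)$. After the data are divided by $t_n$, the function $\ell(u)=\lambda_{c_n}(t_nu)/t_n$ satisfies (B). So Proposition 1 applies, with sample size $N$, to $\hat U_i=\{\tilde\varepsilon_i+c_n\tilde\psi(\tilde\varepsilon_i)\}/t_n$.

*Step 5. Proof of Theorem 3(ii).* Use units with $t_n=1$. Put $k=k_{t_n}$, so that $Ek(U)=\Psi(f)$ exactly. With $\hat c=c_n(1+\delta)$, the equations (3.2) become
$$\sum_i\frac{(1+\delta)\ell_i'}{1+\delta\ell_i'}=p,\qquad\hat t^2=\frac{(1+\delta)^2}p\sum_i\ell_i^2,\qquad\hat\Psi=\frac1N\sum_ik_{\hat t}(\hat U_i+\delta\ell_i).$$
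Laws of large numbers transfer from $Q_N$ by contiguity. Hence
$$\sqrt N\delta=-S_2/A+o_P(1),\qquad\sqrt N(\hat t^2-1)=S_1/\gamma+2\sqrt N\delta+o_P(1).$$

Since $\sigma>\tau_0$, all derivatives of $k_t$ are bounded for $t$ near $t_n$. We have $\partial_{t^2}k_t=-k_t''/2$, and in the limit $Ek'\ell=Ek''=\langle k,q\rangle$. The terms in $\delta$ therefore cancel in a Taylor expansion, which leaves
$$\sqrt N\{\hat\Psi-\Psi(f)\}=T_N(k)-\frac{\langle k,q\rangle}{2\gamma}S_1+o_P(1)=T_N(b_k^\sharp)+o_P(1),$$
where $b_k=k-\langle k,q\rangle q/(2\gamma)$.

By polarization of (4.11), the limiting covariance of $T_N(b_k^\sharp)$ and $T_N(b^\sharp)$ is $\operatorname{Cov}(k,b)$. The choice $b=b_k$ shows that the limiting variance is $\mathcal V(h)$.

Now let $a=a_n\in\mathcal A_K$. The observations set aside contribute $o_P(1)$ to $\bar a_n$. By Proposition 1, $\bar a_n$ is asymptotically $T_N(b^\sharp)$ plus an independent normal variable. Along subsequences, the normalized estimator and $\bar a_n$ are thus jointly asymptotically normal, with covariance $\lim\langle k,b\rangle=\lim\int haf$. Le Cam's third lemma, applied to the law of $(X,\varepsilon)$, shifts the mean by this amount under $f_{n,a}$. The shift equals $\lim\sqrt n\{\Psi(f_{n,a})-\Psi(f)\}$. The law of $\hat\Psi$ does not depend on $\theta$, so (ii) follows. □

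*Step 6. Proof of Corollary 2.* Here $h(y)=\Phi((x-y)/\sigma)$. By the monotonicity shown before (2.1), the two cases are $\sigma>\tau_0$ and $\sigma<\tau_0$. The first is covered by Theorem 3(ii).

In the second case, suppose that $h=k*\varphi_{\tau_0}$ on the support of $f$, with $k\in L^2(g_0)$. Both sides are entire, so they agree on $\mathbb C$. But
$$|k*\varphi_{\tau_0}(x+\mathrm iy)|\le Ce^{y^2/(2\tau_0^2)},$$
whereas $|h(x+\mathrm iy)|$ is of order $e^{y^2/(2\sigma^2)}/|y|$ as $y\to\infty$. This is a contradiction. So $\mathcal V(h)=\infty$, and Theorem 3(i) excludes uniform $\sqrt n$-consistency. □
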